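# Sharp Reconstruction Bounds for Data-Dependent Random Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The data-dependent random projection D²RP is known to reconstruct a training matrix within a factor $1+\varepsilon$ of its best rank-$r$ Frobenius error from $k=O(r/\varepsilon)$ features. This paper determines how far that guarantee can be improved when the reconstruction may have rank $k$. We show that $\Theta(r/\sqrt\varepsilon)$ features are necessary and sufficient for $\varepsilon\le1$. For $k\ge r+4$, we find the worst-case expected squared error of D²RP in closed form, up to a shift of at most four in $k$. We then consider all methods that make $q\ge2$ passes of $k$ matrix-vector products and return $k$ features. For fixed $q$ and $k/r\to\infty$, their optimal worst-case relative excess in expected squared error is $(4^{2-q}c_q^2+o(1))(r/k)^q$, where $c_q=(q-1)^{q-1}/q^q$. In this limit, D²RP attains the optimal two-pass constant $1/16$, while its extension by power iteration loses a factor of exactly $4^{q-2}$.**

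***Index Terms*—random projection, low-rank approximation, lower bound, matrix-vector complexity**

## I. Introduction

Random projection speeds up regression by replacing a data matrix $X\in\mathbb R^{n\times p}$ with $k$ features $XR$. A standard measure of its quality is how well these features reconstruct $X$, relative to the best rank-$r$ approximation $X_r$.

This measure is well understood when $R$ ignores the data. A Gaussian $R$ has expected squared error at most $1+\frac r{k-r-1}$ times that of $X_r$ [2]. No oblivious projection has a better worst-case factor [3].

Sturges, Yang, Shafaei and Lan [1] let $R$ depend on the data. Their method D²RP takes $R=(WX)^\top$ for a Gaussian $W\in\mathbb R^{k\times n}$. They show [1, Theorem II.2] that $k=O(r/\varepsilon)$ gives
$$\min_{Q\in\mathbb R^{k\times p}}\|XRQ-X\|\le(1+\varepsilon)\|X-X_r\| \tag{1}$$
with probability 0.9, where $\|\cdot\|$ is the Frobenius norm. Their regression bound rests on (1). However, an oblivious projection meets (1) at the same dimension, so this guarantee shows no benefit from looking at the data. They also raise the broader question of how computation trades against dimension.

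This paper settles that tradeoff for reconstruction, with computation measured in passes of $k$ matrix-vector products. We show that the extra pass of D²RP reduces the worst-case relative excess from about $r/k$ to about $r^2/(16k^2)$ when $k/r$ is large. We prove that no two-pass method returning $k$ features improves this leading constant. For every fixed larger number of passes, we prove a lower bound and give a method that matches its leading constant.

We also apply the results to least square regression and kernel ridge regression.

## II. Reconstruction from $q$ Passes

Let $X=U\Sigma V^\top$ be a thin SVD with singular values $\sigma_1\ge\dots\ge\sigma_N>0$. Put $\lambda_i=\sigma_i^2$, $\Delta=\sum_{i>r}\lambda_i$ and $\kappa=k/r$. For a subspace $\mathcal S\subseteq\mathbb R^n$ with orthogonal projector $P$, define
$$\mathrm{err}=\|(I-P)X\|^2=\sum_i\lambda_i(1-P_{ii}),$$
where $P_{ii}$ is taken in the left singular basis. For $\mathcal S=\mathrm{col}(XR)$, this is the square of the left side of (1).

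A *$q$-pass method* accesses $X$ in $q$ rounds. In each round it chooses at most $k$ vectors, based on earlier answers and its own randomness. It receives the product of each with $X$ or $X^\top$, as it prefers. It finally returns any $\mathcal S$ of dimension at most $k$. Other computation is free.

The *excess* of a method is $\sup_X\mathbb E\,\mathrm{err}/\Delta-1$, over matrices of all sizes with rank above $r$. Let $\varepsilon_q^*(r,k)$ be its infimum over $q$-pass methods.

> **Algorithm 1** Power Iteration
>
> **Input:** $X$, dimension $k$, number of passes $q$
>
> 1: Draw a standard Gaussian $\Omega_0$ with $k$ columns.
>
> 2: Form $\Omega_1,\dots,\Omega_q$ by multiplying alternately by $X$ and $X^\top$, ordered so that $\Omega_q=X\Omega_{q-1}$.
>
> 3: Return $\mathrm{col}(\Omega_q)$, which corresponds to $R=\Omega_{q-1}$.

Algorithm 1 is oblivious projection for $q=1$ and D²RP for $q=2$. There is a standard Gaussian $G\in\mathbb R^{N\times k}$ such that, for $j\ge1$, $\Omega_j=U\Sigma^jG$ if $q-j$ is even and $\Omega_j=V\Sigma^jG$ otherwise.

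From now on $q\ge2$ and $c_q=(q-1)^{q-1}/q^q$. We use the weighted AM–GM inequality in the form
$$A+B\lambda^q\ge\lambda\,(A^{q-1}B/c_q)^{1/q}\qquad(A,B,\lambda>0), \tag{2}$$
with equality when $\lambda^q=A/((q-1)B)$.

### A. The Worst Case of D²RP

We first bound the expected residual in each singular direction. Dereziński et al. [4] approximate it by a ridge filter when the stable rank exceeds $k$ by a constant factor. We need a version for every spectrum.

**Lemma II.1.** *Let $N>k\ge4$ and $d_1,\dots,d_N>0$, and put $\varphi(z)=\sum_i d_i/(d_i+z)$. Let $P$ project onto the column space of $\mathrm{diag}(\sqrt{d_i})\,G$, where $G\in\mathbb R^{N\times k}$ is standard Gaussian. For every $i$ and $\mu>0$,*
$$\mathbb E(1-P_{ii})\le\frac{\mu}{\mu+d_i}\quad\text{if }\varphi(\mu)\le k-3, \tag{3}$$
$$\mathbb E(1-P_{ii})\ge\frac{\mu}{\mu+d_i}\quad\text{if }\varphi(\mu)\ge k+3. \tag{4}$$

*Proof.* Let $g_i^\top$ be the rows of $G$ and $M=\sum_id_ig_ig_i^\top$. For an independent $u\sim N(0,I_k)$, define
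$$Z=Z_k=\min\{v^\top Mv:u^\top v=1\}=1/(u^\top M^{-1}u).$$
Up to a factor between $\min d_i$ and $\max d_i$, this is a ratio $\chi^2_{N-k+1}/\chi^2_k$ of independent variables. So $\mathbb EZ_k<\infty$, and $\mathbb EZ_{k+1}^{-1}<\infty$ when $N\ge k+3$.

*Step 1: comparison.* By the Sherman–Morrison formula, $1-P_{ii}=Z'/(Z'+d_i)$, where $Z'$ is distributed as $Z_k$ with term $i$ deleted from $M$. Deleting a term lowers the minimum. On the other hand, adding the constraint $g_i^\top v=0$ to the problem defining $Z_{k+1}$ raises its minimum and produces a copy of $Z'$. Hence
$$\mathbb E\frac{Z_{k+1}}{Z_{k+1}+d_i}\le\mathbb E(1-P_{ii})\le\mathbb E\frac{Z_k}{Z_k+d_i}. \tag{5}$$

*Step 2: a moment inequality.* We claim that, whenever $\mathbb EZ^b<\infty$,
$$(k-1-2b)\,\mathbb EZ^b\le\mathbb E[Z^b\varphi(Z)]\le(k-2b)\,\mathbb EZ^b. \tag{6}$$
Fix $i$, put $A=M+d_iuu^\top$, and let
$$\alpha=u^\top A^{-1}u,\qquad\beta=u^\top A^{-1}g_i,\qquad\gamma=g_i^\top A^{-1}g_i.$$
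The minimizer defining $Z$ is $v=A^{-1}u/\alpha$. Thus $Z+d_i=1/\alpha$ and $x_i:=g_i^\top v=\beta/\alpha$.

Let $P'$ be the projector of rank $k-1$ onto $\mathrm{diag}(\sqrt{d_j})\,G(u^\perp)$. The spaces $\mathrm{span}(v)$ and $u^\perp$ are $A$-orthogonal, so
$$\gamma=\frac{\beta^2}{\alpha}+\max_{0\ne w\perp u}\frac{(g_i^\top w)^2}{w^\top Mw}=\frac{x_i^2}{Z+d_i}+\frac{P'_{ii}}{d_i}.$$

Now rotate $(u,g_i)$ to $(u\cos\theta+g_i\sin\theta,\ g_i\cos\theta-u\sin\theta)$. This preserves $A$ and the joint law of all the vectors. Differentiating in $\theta$ gives $\dot\alpha=2\beta$, $\dot\beta=\gamma-\alpha$ and $\dot Z=-2\beta/\alpha^2$. Therefore
$$\frac{d}{d\theta}(d_i\beta Z^b)=Z^b\Big[P'_{ii}-\frac{d_i}{Z+d_i}+\frac{d_ix_i^2}{Z+d_i}-2b\,\frac{d_ix_i^2}{Z}\Big].$$
The bracket is bounded because $\sum_jd_jx_j^2=Z$. The left side integrates to zero over a full turn, so the right side has mean zero. Summing over $i$ proves (6), since $\sum_iP'_{ii}=k-1$ and $0\le\sum_id_ix_i^2/(Z+d_i)\le1$.

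*Step 3: Jensen's inequality.* The function $z\varphi(z)$ is concave, so (6) with $b=1$ gives $\varphi(\mathbb EZ_k)\ge k-3$. Under the condition of (3), this means $\mathbb EZ_k\le\mu$. Then (5) and the concavity of $z/(z+d_i)$ give (3).

The condition of (4) forces $N>k+3$. The function $t\varphi(1/t)$ is convex, so (6) for $Z_{k+1}$ with $b=-1$ gives $\varphi(1/\mathbb EZ_{k+1}^{-1})\le k+3$. Hence $\mathbb EZ_{k+1}^{-1}\le1/\mu$. Then (5) and the convexity of $1/(1+d_it)$ give (4). □

For real $x>r$, let $e_q(x)$ be the positive root $e$ of
$$e(1+e)^{q-1}=\frac{c_q^2\,r^q}{x^{q-1}(x-r)}. \tag{7}$$
Our first theorem shows that this root describes the worst case.

**Theorem II.2.** *For $q\ge2$ and $k\ge r+4$, the excess of Algorithm 1 lies between $e_q(k+4)$ and $e_q(k-3)$. For D²RP, the relevant function is*
$$e_2(x)=\frac{(\sqrt x-\sqrt{x-r})^2}{4\sqrt{x(x-r)}}.$$

*Proof.* Write $e=e_q(x)$ and $\pi(\lambda)=\lambda^q/(1+\lambda^q)$. By (7), we can define $\nu>0$ through
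$$\nu^q=\frac{c_qr^q}{x^{q-1}(x-r)}=\frac{e(1+e)^{q-1}}{c_q}.$$
For all $\lambda>0$,
$$\lambda(1-\pi(\lambda))+\nu\pi(\lambda)\le\nu x/r, \tag{8}$$
$$\lambda(1-\pi(\lambda))+\nu\pi(\lambda)\le(1+e)\lambda. \tag{9}$$
Indeed, (8) rearranges to $\lambda/\nu\le x/r+(x/r-1)\lambda^q$, and (9) rearranges to $\nu/\lambda\le1+e+e\lambda^{-q}$. Both are instances of (2). Equality holds at $\lambda_+$ and $\lambda_-$ respectively, where
$$\lambda_+^q=\frac{x}{(q-1)(x-r)},\qquad\lambda_-^q=\frac{(q-1)e}{1+e}.$$

For the upper bound, take $x=k-3$. If $N\le k$, the error is zero. Otherwise, rescale $X$ so that $\sum_i\pi(\lambda_i)=x$. Inequality (3) with $d_i=\lambda_i^q$ and $\mu=1$ gives $\mathbb E\,\mathrm{err}\le\sum_i\lambda_i(1-\pi(\lambda_i))$. Sum (8) over $i\le r$ and (9) over $i>r$. The terms $\nu x$ cancel, leaving $\mathbb E\,\mathrm{err}\le(1+e)\Delta$.

For the lower bound, take $x=k+4$. Let the $\lambda_i$ consist of $r$ copies of $\lambda_+$ and $L=\lfloor(x-r\pi(\lambda_+))/\pi(\lambda_-)\rfloor$ copies of $\lambda_-$. Then $k+3\le\varphi(1)\le x$ and $0<\Delta\le L\lambda_-$. By (4) and the two equality cases,
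$$\mathbb E\,\mathrm{err}\ge\nu x+(1+e)L\lambda_--\nu\varphi(1)\ge(1+e)\Delta.$$
Solving (7) with $c_2=1/4$ gives the formula for $e_2$. □

For fixed $q$ and $\kappa\to\infty$, the excess of Algorithm 1 is therefore $(c_q^2+o(1))\kappa^{-q}$. The gain is already large at moderate dimension. At $k=2r+3$, D²RP has excess below $0.031$, whereas oblivious projection has excess $r/(r+2)$.

Since $\mathrm{err}-\Delta$ can be negative, Markov's inequality does not turn this into a probability bound directly. The next theorem supplies one.

**Theorem II.3.** *Let $q\ge2$, $0<\delta<1$ and $\delta k>r+3$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{err}\le\Big(1+\frac1\delta\Big(\frac r{\delta k-r-3}\Big)^q\Big)\Delta.$$
*In particular, D²RP satisfies (1) with probability at least 0.9 once $k\ge10r+30+32r/\sqrt\varepsilon$.*

*Proof.* As before, assume $N>k$ and $\sum_i\pi(\lambda_i)=k-3$. Put $\theta=r/(\delta k-r-3)$ and $J=\{i>r:\lambda_i\ge\theta\}$. The variable
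$$\Xi=\sum_{i\le r}\lambda_i(1-P_{ii})+\theta\Big(k-\sum_{i\in J}P_{ii}\Big)$$
is nonnegative, and $\mathrm{err}-\Delta\le\Xi-\theta k$. By (3), each term of the first sum has mean at most one, and
$$\sum_{i\in J}\mathbb EP_{ii}\ge\sum_{i\in J}\pi(\lambda_i)\ge k-3-r-\theta^{q-1}\Delta.$$
Thus $\mathbb E\,\Xi\le r+\theta(r+3)+\theta^q\Delta=\delta\theta k+\theta^q\Delta$. Markov's inequality for $\Xi$ finishes the proof. □

It matters that $Q$ in (1) is unrestricted, as it is in the formal statement and the regression proof of [1]. To see this, take $r$ values $\lambda_i=2$ and $2k+6$ values $\lambda_i=1$. A subspace of $\mathcal S$ of dimension $r$ captures squared norm at most $r+\sum_{i\le r}P_{ii}$. By (4) with $\mu=1$, the best rank-$r$ reconstruction from D²RP then has relative excess at least $r/(10k+30)$.

### B. A Lower Bound for All Methods

We next ask whether the same passes could be used more effectively.

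**Theorem II.4.** *Let $q\ge2$ and $k\ge r$.*

*(a) For every $q$-pass method, there is an $X$ with $\Delta>0$ on which $\mathrm{err}\ge(1+(1200\kappa)^{-q})\Delta$ with probability at least $1/2$.*

*(b) For fixed $q$ and $\kappa\to\infty$, we have $\varepsilon_q^*(r,k)\ge(4^{2-q}c_q^2-o(1))\kappa^{-q}$.*

The reduction to Krylov spaces in Step 1 adapts an idea of [5], [6] to passes. Chebyshev extrema with high multiplicities also form the hard instance of [6].

*Proof.* Put $w=(q+1)k$. Let $\Lambda$ be diagonal, with a value $\theta>1$ in its first $r$ positions. Its other entries are distinct values $s_0,\dots,s_q\in[-1,1]$, with multiplicities $N_j\ge w+2$. Let $X=O^\top\Lambda O$ for a Haar orthogonal $O$, so that $\Delta=\sum_jN_js_j^2$. By averaging, it suffices to treat deterministic methods on this random symmetric input.

*Step 1: reduction to a Krylov space.* We reveal $O$ gradually, starting from $L_0=\{0\}$. Before round $t$, it is known on $L_t^-=L_{t-1}+XL_{t-1}$.

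Choose a $k$-frame $Q_t$ orthogonal to $L_t^-$ such that $L_t=L_t^-+\mathrm{col}(Q_t)$ contains the queries of round $t$. Reveal $OQ_t$, and then reveal $O^\top$ on $\Lambda OL_t$. This determines $X$ on $L_t$ and so answers the queries. Treat the output as round $q+1$. There is room for these choices, since $\dim L_t\le kt(t+1)/2\le n$.

Given what has been revealed before round $t$, $O$ is a uniformly random isometry from $(L_t^-)^\perp$ to $(OL_t^-)^\perp$. Adding $\mathrm{col}(OQ_t)$ to $OL_t^-$ therefore has the same law as adding $k$ fresh Gaussian vectors. So $O\mathcal S$ lies in a space distributed as
$$\mathcal K=\sum_{t=1}^{q+1}\ \sum_{j=0}^{q+1-t}\mathrm{col}(\Lambda^jG_t),$$
where the $G_t\in\mathbb R^{n\times k}$ are independent standard Gaussian matrices.

*Step 2: interpolation.* Let $g_i^\top$ be row $i$ of $[G_1,\dots,G_{q+1}]$. Every $y\in\mathcal K$ has coordinates $y_i=g_i^\top f(\Lambda_{ii})$ for a vector $f$ of $w$ polynomials. The first $k$ polynomials have degree at most $q$, and the others have degree at most $q-1$.

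Let $a_j$ be the Lagrange weights that evaluate a polynomial of degree at most $q$ at $\theta$ from its values at $s_0,\dots,s_q$. Let $b_j$ be any weights that do so for degree at most $q-1$. Then
$$f(\theta)=\sum_jD_jf(s_j),\qquad D_j=\mathrm{diag}(a_jI_k,\ b_jI_{qk}).$$
Put $M_j=\sum_{l:\Lambda_{ll}=s_j}g_lg_l^\top$. For $i\le r$, Cauchy–Schwarz gives
$$y_i^2\le t_i\sum_jf(s_j)^\top M_jf(s_j)\le t_i(\|y\|^2-y_i^2),$$
where $t_i=\sum_jg_i^\top D_jM_j^{-1}D_jg_i$. So the $i$th diagonal entry of the projector onto $\mathcal K$ is at most $t_i/(1+t_i)$. The inverse Wishart mean $\mathbb EM_j^{-1}=I/(N_j-w-1)$ and Jensen's inequality yield
$$\mathbb EP_{ii}\le\frac\tau{1+\tau},\qquad\tau=k\sum_{j=0}^q\frac{a_j^2+qb_j^2}{N_j-w-1}. \tag{10}$$
Also, $|s_j|\le1$ and $\dim\mathcal S\le k$ imply
$$\mathrm{err}\ge\Delta-k+\theta^2\sum_{i\le r}(1-P_{ii}). \tag{11}$$

*Step 3: part (a).* Take $s_j=j/q$, $\theta^2=4\kappa$ and $b_j=a_j$. Then
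$$\sum_j|a_j|\le\sum_j\frac{(q\theta)^q}{j!\,(q-j)!}=\frac{(2q\theta)^q}{q!}\le(120\kappa)^{q/2}.$$
Choose $N_j=w+1+\lceil4w(120\kappa)^q\rceil$. This gives $\tau\le1/4$ and
$$\Delta\le5q(q+1)k(120\kappa)^q\le k(1200\kappa)^q.$$
By (10) and Markov's inequality, $\sum_{i\le r}P_{ii}\le r/2$ with probability at least $1/2$. On that event, (11) gives $\mathrm{err}\ge\Delta+k$.

*Step 4: part (b).* Take $s_0=0$ and fix nonzero $s_1,\dots,s_q$. Put
$$\omega_j=\prod_{l\ge1,\,l\ne j}|s_j-s_l|^{-1},\qquad\omega=\sum_{j\ge1}\omega_j,$$
$$\theta^2=\frac{q^2\kappa}{(q-1)^2},\qquad\Delta_0=(q-1)k\omega^2\theta^{2q}.$$
For $j\ge1$, choose $N_j=w+1+\lceil\Delta_0\omega_j/(\omega s_j^2)\rceil$, so that $\Delta=(1+o(1))\Delta_0$. Let $b_0=0$, and let the other $b_j$ be the Lagrange weights for $s_1,\dots,s_q$. Choose $N_0$ so large that its term in $\tau$ is at most $1/\kappa$.

For $j\ge1$ we have $a_j^2=(1+o(1))\theta^{2q}\omega_j^2/s_j^2$ and $b_j^2=O(\theta^{2q-2})$. Hence $\tau\le1/(q-1)+o(1)$. By (10) and (11),
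$$\frac{\mathbb E\,\mathrm{err}-\Delta}{\Delta}\ge\frac{(1-o(1))\,k}{(q-1)\Delta_0}=(1-o(1))\,\frac{c_q^2}{\omega^2}\,\kappa^{-q}.$$

Finally, consider the nodes $s_j=\cos\frac{(j-1)\pi}{q-1}$. The Chebyshev polynomial $T_{q-1}$ alternates between $1$ and $-1$ on them. Lagrange's formula then shows that $\omega$ equals its leading coefficient $2^{q-2}$. For odd $q$ one of these nodes is zero, so we perturb it and let the perturbation vanish after taking $\kappa\to\infty$. □

Part (a) shows that every two-pass method needs $k=\Omega(r/\sqrt\varepsilon)$ to meet (1) with probability 0.9 for $\varepsilon\le1$. This matches Theorem II.3. Part (b) and Theorem II.2 show that the leading constant $1/16$ of D²RP is also optimal.

### C. A Method That Attains the Lower Bound

For $q\ge3$, a factor $4^{q-2}$ separates Algorithm 1 from Theorem II.4(b). Algorithm 2 closes this gap. It spends most of its dimensions on reducing the tail error, and finds the leading directions with a Chebyshev filter whose scale is read from the data. Singular vectors with singular value zero are discarded.

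> **Algorithm 2** Projection with a Chebyshev Filter
>
> **Input:** $X$, $k$, $q$ and $\eta\in(0,1/4)$. Set $m=\lfloor\eta k\rfloor$ and $\ell=k-m$.
>
> 1: Run Algorithm 1 with $m$ columns to get $\mathcal S_1$. In the same passes, run it independently with $\ell$ columns and keep $\Omega_1,\dots,\Omega_q$.
>
> 2: Let $P_{\mathcal V}$ project onto the span of the columns of $\Omega_{q-1},\Omega_{q-3},\dots$ (positive indices only). The matrix $XP_{\mathcal V}$ is known. Let $\mathcal S_2$ be the span of its top $k-2m$ left singular vectors, and let $s$ be its $(k-2m)$th singular value.
>
> 3: Expand $h(\sigma)=2^{2-q}s^{q-1}\sigma T_{q-1}(\sigma/s)=\sum_jh_j\sigma^j$, with $h(\sigma)=\sigma^q$ if $s=0$. Let $\mathcal S_3$ be the span of the top $m$ left singular vectors of $\sum_jh_j\Omega_j$.
>
> 4: Return $\mathcal S_1+\mathcal S_2+\mathcal S_3$.

**Theorem II.5.** *Fix $q\ge2$ and $\eta\in(0,1/4)$. As $\kappa\to\infty$, the excess of Algorithm 2 is at most $((1-2\eta)^{-q}4^{2-q}c_q^2+o(1))\kappa^{-q}$. Consequently,*
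$$\varepsilon_q^*(r,k)=(4^{2-q}c_q^2+o(1))\,(r/k)^q.$$

*Proof.* All asymptotic estimates below are uniform in $X$ and $r$. Assume $N>m$, since otherwise the error is zero. Rescale so that $\Delta=k\kappa^q$. We must bound $(\mathbb E\,\mathrm{err}-\Delta)/k$.

*Step 1: restricting the spectrum.* Take $d_i=\lambda_i^q$ and define $\mu$ by $\varphi(\mu)=m-3$. Let $\mathbb E_1$ denote expectation over the first run only. The output contains $\mathcal S_1$, so (3) and (2) give
$$\mathbb E_1\lambda_i(1-P_{ii})\le\frac{\lambda_i\mu}{\mu+\lambda_i^q}\le\mu^{1/q}, \tag{12}$$
$$\mathbb E_1\mathrm{err}-\Delta\le r\mu^{1/q}-\Gamma,\qquad\Gamma=\sum_{i>r}\frac{\lambda_i^{q+1}}{\lambda_i^q+\mu}. \tag{13}$$
We may thus assume $\Gamma<r\mu^{1/q}$.

Put $m'=m-3-r=\Theta(k)$ and $\theta=2r\mu^{1/q}/m'$. Splitting the terms $i>r$ of $\varphi(\mu)$ at $\lambda_i=\theta$ gives
$$m'\le\frac\Gamma\theta+\frac{\theta^{q-1}\Delta}\mu\le\frac{m'}2+\Big(\frac{2r}{m'}\Big)^{q-1}\frac{\Delta}{\mu^{1/q}}.$$
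Hence $\mu=O(\kappa^q)$ and $\Gamma=O(k)$.

Set $\gamma=1/\ln\kappa$ and $H=\{i:i\le r\text{ or }\lambda_i>\gamma\kappa\}$. Each $i\in H$ with $i>r$ contributes at least a constant times $\gamma^{q+1}\kappa$ to $\Gamma$, so $|H|=o(k)$. Also, $\sum_{i\notin H}\lambda_i^{q+1}=O(\kappa^q\Gamma)=O(\Delta)$. For $1\le j\le q$ we have $\lambda^j\le\lambda+\lambda^{q+1}$, and so
$$\sum_{i\notin H}\lambda_i^j=O(\Delta),\qquad\max_{i\notin H}\lambda_i^j\le(\gamma\kappa)^q=\gamma^q\Delta/k. \tag{14}$$

*Step 2: a good event.* Let $G\in\mathbb R^{N\times\ell}$ be the Gaussian matrix of the second run, with rows $g_i^\top$. A subscript $H$ selects the rows in $H$. We use two standard estimates [7].

- For weights $w_i\ge0$, Bernstein's inequality and a $1/4$-net give, with probability at least $1-2\exp(-\ell)$,
$$\Big\|\sum_iw_i(g_ig_i^\top-I)\Big\|_{\rm op}\le C\Big(\sqrt{\ell\textstyle\sum_iw_i^2}+\ell\max_iw_i\Big).$$
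- The least singular value of $G_H$ is at least $\sqrt\ell-C(\sqrt{|H|}+t)$ with probability at least $1-2\exp(-t^2)$.

By (14), with probability $1-o(1)$ we have, for all $1\le j\le q$,
$$\Big\|\sum_{i\notin H}\lambda_i^j(g_ig_i^\top-I)\Big\|_{\rm op}=O(\gamma\Delta),\qquad G_HG_H^\top\succeq(1-o(1))\ell I. \tag{15}$$
By (13), the complementary event contributes at most $o(k)$ to $\mathbb E\,\mathrm{err}-\Delta$. Fix $G$ satisfying (15).

The output contains $\mathcal S_2$, so $PX$ has $k-2m$ singular values of size at least $s$. Since $PX_r$ has rank at most $r$, the Eckart–Young theorem gives $\|P(X-X_r)\|^2\ge(k-2m-r)s^2$. Therefore
$$\mathrm{err}-\Delta\le\sum_{i\le r}\lambda_i(1-P_{ii})-(k-2m-r)s^2. \tag{16}$$
By (12), the sum has $\mathbb E_1$-mean $O(k)$. So we may assume $s=O(1)$, as otherwise $\mathbb E_1\mathrm{err}\le\Delta$.

*Step 3: the filter is small on the tail.* In the left singular basis, the matrix in line 3 is $F=h(\Sigma)G$. The function $h(\sigma)^2$ is a monic polynomial of degree $q$ in $\sigma^2$, with bounded coefficients and no constant term. By (15),
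$$M:=F^\top F=F_H^\top F_H+bI+E,\qquad\|E\|_{\rm op}\le\delta\Delta, \tag{17}$$
where $b=\sum_{i\notin H}h(\sigma_i)^2$ and $\delta$ is a constant times $\gamma$.

Put $\rho=4^{2-q}s^{2q-2}$. Let $\tilde T_{q-2}$ be the Chebyshev polynomial of the second kind. Define $\tilde h(\sigma)=2^{2-q}s^{q-2}\sigma\tilde T_{q-2}(\sigma/s)$, extended by continuity to $s=0$. The identity $T_{q-1}(x)^2-1=(x^2-1)\tilde T_{q-2}(x)^2$ becomes
$$h(\sigma)^2-\rho\sigma^2=(\sigma^2-s^2)\tilde h(\sigma)^2.$$
With $B=V\tilde h(\Sigma)G$, every $c\in\mathbb R^\ell$ thus satisfies
$$\|Fc\|^2-\rho\|\Sigma Gc\|^2=\|XBc\|^2-s^2\|Bc\|^2. \tag{18}$$
The polynomial $\tilde h$ contains only the positive powers $q-1,q-3,\dots$, so $P_{\mathcal V}B=B$.

Choose a unit $c$ such that $G_Hc=0$ and $Bc$ is orthogonal to the top $k-2m-1$ right singular vectors of $XP_{\mathcal V}$. This is possible because $|H|\le m$ leaves fewer than $\ell$ constraints. The right side of (18) is then nonpositive. By (15) and (17), we obtain $b\le(\rho+o(1))\Delta$.

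*Step 4: the leading directions.* Let $\Pi$ project onto the eigenvectors of $M$ after the first $m$. Since $F_H$ has rank at most $m$, their eigenvalues are at most $b+\delta\Delta$. So (17) gives $\|F_H\Pi\|_{\rm op}^2\le2\delta\Delta$.

Put $\xi=\sqrt\delta\,\Delta$, and let $f_i^\top$ be row $i$ of $F$ for $i\le r$. The output contains $\mathcal S_3$, so
$$P_{ii}\ge f_i^\top(M+\xi I)^{-1}(I-\Pi)f_i\ge f_i^\top(M+\xi I)^{-1}f_i-2\sqrt\delta.$$
Moreover, $M+\xi I\preceq F_H^\top F_H+b'I$ with $b'=b+\delta\Delta+\xi\le(\rho+o(1))\Delta$. Together with (15), this yields
$$1-P_{ii}\le b'\big[(F_HF_H^\top+b'I)^{-1}\big]_{ii}+2\sqrt\delta\le\frac{b'}{b'+(1-o(1))\ell\,h(\sigma_i)^2}+2\sqrt\delta.$$

If $\gamma\kappa\le\lambda_i\le\gamma^{-1/4}\kappa$, then $h(\sigma_i)^2=(1+o(1))\lambda_i^q$ and $\sqrt\delta\,\lambda_i=o(\kappa)$. In this range, (2) gives
$$\mathbb E_1\lambda_i(1-P_{ii})\le\kappa\Big(\frac{c_q\rho}{1-\eta}\Big)^{1/q}+o(\kappa). \tag{19}$$
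For smaller $\lambda_i$, the left side is at most $\gamma\kappa=o(\kappa)$. For larger $\lambda_i$, it is at most $\mu/\lambda_i^{q-1}=o(\kappa)$ by (12). So (19) holds for all $i\le r$.

Substituting into (16) with $y=s^2$ gives
$$\frac{\mathbb E_1\mathrm{err}-\Delta}k\le\Big(\frac{4^{2-q}c_q}{1-\eta}\Big)^{1/q}y^{1-1/q}-(1-2\eta)y+o(1).$$
For $\alpha,\beta>0$, the maximum of $\alpha y^{1-1/q}-\beta y$ over $y\ge0$ is $c_q\alpha^q/\beta^{q-1}$. The right side is therefore at most $(1-2\eta)^{-q}4^{2-q}c_q^2+o(1)$, which proves the first claim. Letting $\eta\to0$ and using Theorem II.4(b) proves the second. □

For fixed $q$ and large $k/r$, the excess of power iteration is thus $4^{q-2}+o(1)$ times the optimum. In terms of dimension, the best method saves a factor tending to $4^{1-2/q}$. This factor equals one for D²RP and is always below four.

### D. Comparison with Prior Results

The closest result is that of Epperly and Webber [3], who find the sharp error of one oblivious multiplication and prove that it is minimax among oblivious embeddings. Their hard instance sends the leading singular values to infinity, as in [8]. For $q\ge2$ such directions are easy to find, and our hard instance has a finite ratio $\lambda_+/\lambda_-$.

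The D²RP subspace also appears in [9], [10], and power iteration with any number of passes appears in [11]. The analyses in [9], [10] project the rows of $X$ onto $\mathrm{col}(R)$, which corresponds to $q=1$. Our gain comes from analyzing $\mathrm{col}(XR)$ itself.

The Frobenius bounds of Gu [12] improve with $q$ through singular value gaps. The gap-free bounds in [13] concern the spectral norm. The Krylov methods of [14], [15] return rank exactly $r$, using a number of passes that grows as $\varepsilon$ decreases. The alternative between a spectral gap and a heavy tail, which also underlies our bounds, is central to [15]. Adaptive sampling [16] makes an additive term proportional to $\|X\|^2$ decay geometrically with the rounds, but keeps a fixed factor on $\Delta$. To our knowledge, neither formula (7) nor the optimal constants in Theorem II.5 were known.

## III. Two Applications

### A. Least Square Regression

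Suppose $Y=X\beta$, where $\beta$ is independent of the projection and $\mathbb E\beta\beta^\top=I$. Least squares on features spanning $\mathcal S$ has expected squared training residual $\mathbb E\|(I-P)X\beta\|^2=\mathbb E\,\mathrm{err}$. Regression on $r$ principal components has expected squared residual $\Delta$.

In this noiseless model, Theorem II.2 gives the dimension at which D²RP comes within a factor $1+\varepsilon$ of principal component regression on every design. It is $(1+o(1))\,r/(4\sqrt\varepsilon)$ as $\varepsilon\to0$. By Theorem II.4, no two-pass method that ignores the labels has a smaller leading constant.

### B. Kernel Ridge Regression

For a kernel matrix $K$, the method in [1] uses the sketch $R=KW^\top$. Its fitted values are those of kernel ridge regression with the Nyström matrix $\tilde K=KR(R^\top KR)^\dagger R^\top K$.

The trace error $\mathrm{tr}(K-\tilde K)$ equals $\|(I-P)K^{1/2}\|^2$, where $P$ projects onto $\mathrm{col}(K^{3/2}W^\top)$. This is the error of Algorithm 1 with $X=K^{1/2}$ and $q=3$. For $k\ge r+4$, Theorem II.2 gives
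$$e_3(k+4)\le\sup_{K\succeq0,\ \mathrm{rank}K>r}\frac{\mathbb E\,\mathrm{tr}(K-\tilde K)}{\mathrm{tr}(K-K_r)}-1\le e_3(k-3).$$
As $k/r\to\infty$, both ends are $(\frac{16}{729}+o(1))(r/k)^3$. An oblivious Gaussian sketch has excess $r/(k-r-1)$ [3].

## IV. Conclusion and Future Work

When the reconstruction may have rank $k$, the dimension required by D²RP improves from $O(r/\varepsilon)$ to $\Theta(r/\sqrt\varepsilon)$. For expected squared error and large $k/r$, no two-pass method with $k$ products per pass and $k$ features has a better leading constant. We also determined the optimal constant for every fixed larger number of passes. The exact optimum over all methods at a fixed ratio $k/r$ remains open. It would also be interesting to know whether sparse or structured choices of $W$ obey formula (7).
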